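# Near-collisions are the only obstruction to lower bounds on the distance to random subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maurer bounded the distance from a fixed vector to the span of an iid sample from below, for sample sizes up to the square root of the effective dimension. We extend this to sample sizes proportional to the effective dimension. For unit vectors the only further requirement is that the sample is unlikely to contain two nearly parallel points. No moments beyond the second are assumed, and the Gramian may be ill conditioned. The terms of the bound are optimal up to numerical constants. As a consequence we obtain lower error bounds for kernel regression, for every target function, in the same range of sample sizes.

## 1 Introduction

Let $X$ be a random vector in a Hilbert space $H$ with $\mathbb E\|X\|^2<\infty$ and covariance operator $C$. Let $[\mathbf X]$ be the span of $m$ independent copies $X_1,\dots,X_m$, and $P_{[\mathbf X]}$ the orthogonal projection onto it. We study the distance from a fixed $u\in H$ to this span,
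$$d(u,[\mathbf X])^2=\|u\|^2-\|P_{[\mathbf X]}u\|^2 .$$
Maurer [8, Theorem 1] proved that if $\|X\|^2\le b$ and
$$4m(1-b^{-1}\|C\|_1)+16m^2b^{-1}\|C\|_\infty<\delta/2, \tag{1}$$
then $d(u,[\mathbf X])^2\ge\|u\|^2(1-4m\|C\|_\infty/(b\delta))$ with probability at least $1-\delta$. For unit vectors with $\|C\|_\infty=1/N$ this requires $m=O(\sqrt N)$, although the conclusion would be informative up to $m$ of order $N$.

The restriction is a birthday effect. Two sample points may almost coincide, and their difference may point in the direction of $u$ (Section 5). We show that, up to $m$ of order $N$, controlling such pairs also controls all configurations of three or more points. For $r>0$, $\epsilon\in(0,1]$ and an independent copy $X'$ of $X$, define the *collision probability*
$$\kappa=\kappa_{r,\epsilon}(X)=\Pr\{\|X\|^2\ge r,\ \|X'\|^2\ge r,\ \sin\angle(X,X')\le\epsilon\}.$$

**Theorem 1.** *Suppose that $m\|C\|_\infty\le10^{-5}\epsilon^3r$. There is an event $\mathcal E$ with*
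$$\Pr\mathcal E^c\le m\Pr\{\|X\|^2<r\}+8m^2\kappa \tag{2}$$
*on which $X_1,\dots,X_m$ are linearly independent, and such that for all $u\in H$*
$$\mathbb E\big[1_{\mathcal E}\|P_{[\mathbf X]}u\|^2\big]\le\frac{20\,m\langle Cu,u\rangle}{r}. \tag{3}$$
*In particular, if the right side of (2) is at most $\delta/2$, then for every $u$, with probability at least $1-\delta$,*
$$d(u,[\mathbf X])^2\ge\|u\|^2-\frac{40\,m\langle Cu,u\rangle}{r\delta}. \tag{4}$$

Condition (1) results from estimating both probabilities in (2) by Markov's inequality. For $\kappa$ this can be very wasteful. If $X$ is $N$-spherical, that is, uniform on the unit sphere of an $N$-dimensional subspace, then $\kappa_{1,1/2}$ is exponentially small in $N$. Theorem 1 then applies up to $m$ of order $N$, and so it does for every unit vector with $\|C\|_\infty=O(1/N)$ and $\kappa=O(N^{-2})$ at some fixed $\epsilon$, however small.

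Theorem 1 also removes the boundedness assumption, and it replaces $\|C\|_\infty\|u\|^2$ by $\langle Cu,u\rangle$. Theorem 3 in Section 5 identifies the exact leading constant of the expected projection. We have not optimized the other constants. The best power of $\epsilon$ remains open: we show that it lies between 2 and 3.

For regression with square loss we obtain the following extension of [8, Theorem 2].

**Theorem 2.** *Suppose that $m\|C\|_\infty^2\le10^{-5}\epsilon^3r$ and*
$$m\Pr\{\langle CX,X\rangle<r\}+8m^2\kappa_{r,\epsilon}(C^{1/2}X)\le\delta/2 .$$
*Then for every $u\in H$, with probability at least $1-\delta$,*
$$\min_{w\in[\mathbf X]}\mathbb E(\langle w,X\rangle-\langle u,X\rangle)^2\ge\Big(1-\frac{40\,m\|C\|_\infty^2}{r\delta}\Big)\,\mathbb E\langle u,X\rangle^2 .$$

For spherical vectors the distance is well understood [3]. Dereziński et al. [4] and Dereziński and Rebrova [5, Theorem 3.8] give precise approximations to $\mathbb EP_{[\mathbf X]}$ under sub-Gaussian concentration assumptions. With heavier tails the usual route, as in [8], is to bound the smallest eigenvalue of the Gramian. Vershynin [13, Theorem 5.62] does so in terms of an incoherence parameter, with a logarithmic loss. Guédon, Litvak, Pajor and Tomczak-Jaegermann [6] reach $m$ of order $N$ when the norm is concentrated and all normalized marginals have tails $O(t^{-p})$ with $p>4$. For random subdictionaries, Tropp [12] and Schnass [11] require the selected vectors to have logarithmically small inner products, and lose a logarithm in $m$.

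These results give stronger conclusions than ours under their stronger hypotheses. But the route through the smallest eigenvalue cannot give Theorem 1, which covers distributions for which that eigenvalue tends to zero and all marginal moments of order $p>2$ diverge (Section 5). We know of no earlier bound in this generality, even for the probability of linear independence.

## 2 Notation and definitions

The space $H$ is real and separable, and $\langle Cy,z\rangle=\mathbb E\langle y,X\rangle\langle X,z\rangle$. The trace, Hilbert–Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $\preceq$ is the positive semidefinite order. We write $[x]$ for the span of $x$, and $P_W$ for the orthogonal projection onto a subspace $W$. The sample is the beginning of an infinite iid sequence $X_1,X_2,\dots$

We use two standard facts about linearly independent vectors $x_1,\dots,x_n$ with span $W$ and Gramian $G=(\langle x_i,x_j\rangle)$. If $v_i=\langle y,x_i\rangle$, then
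$$\|P_Wy\|^2=\langle G^{-1}v,v\rangle,\qquad (G^{-1})_{ii}=d\big(x_i,\operatorname{span}\{x_j:j\ne i\}\big)^{-2}. \tag{5}$$
Deleting row and column $i$ from $G$ gives $G_{-i}$. The empty matrix has determinant 1.

For unit vectors put
$$s(x,y)=\sin\angle(x,y)=d(x,[y])=2^{-1/2}\|P_{[x]}-P_{[y]}\|_2 .$$
Thus $s$ satisfies the triangle inequality, and $s(x,y)\le\|x\pm y\|$. When $\|X\|=1$ a.s. we take $r=1$ and define
$$g(x)=\Pr\{s(X,x)\le\epsilon\},\qquad\text{so that}\quad \kappa=\mathbb Eg(X).$$
Throughout, $\eta=\epsilon^2/9$ and $L=26/\epsilon$.

## 3 Proof of Theorem 1

Until the last step we assume $\|X\|=1$ a.s. We construct a vector close to $u$ and almost orthogonal to the sample, as a sum of corrections indexed by subsets of the sample. An error remains only when a point falls near the span of such a subset. These errors amount to adding a small multiple of $g(X_i)$ to the diagonal of the Gramian, and a second use of the construction shows that this perturbation can be removed.

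The first lemma will control the errors. It combines the volumetric bound of [10, Proposition 2.1] with a partition argument familiar from nonparametric regression [7].

**Lemma 1.** *We have $g(X)>0$ a.s. For every subspace $W$ of dimension $n\ge1$,*
$$\mathbb E\,\frac{1\{d(X,W)^2<\eta\}}{g(X)}\le L^{n-1}.$$

*Proof.* If a Borel subset $D$ of the unit sphere has $s$-diameter at most $\epsilon$, then $g\ge\Pr\{X\in D\}$ on $D$. Countably many such sets cover the sphere, which proves the first claim. Each of them contributes at most 1 to the expectation.

Let $\rho=\epsilon/6$. Take a maximal family of unit vectors $v_1,\dots,v_J\in W$ with $\|v_i\pm v_j\|>\rho$ for $i\ne j$. The $2J$ balls in $W$ of radius $\rho/2$ around the $\pm v_j$ are disjoint, so
$$2J(\rho/2)^n\le(1+\rho/2)^n-(1-\rho/2)^n\le n\rho(1+\rho/2)^{n-1}.$$
Hence $J\le n(1+12/\epsilon)^{n-1}\le L^{n-1}$.

A unit vector $x$ with $d(x,W)<\epsilon/3$ is at $s$-distance $d(x,W)$ from its normalized projection onto $W$. By maximality, $s(x,v_j)\le\epsilon/3+\rho=\epsilon/2$ for some $j$. So these vectors are covered by $J$ sets of $s$-diameter at most $\epsilon$. ∎

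The corrections involve inverse Gramians of which only some diagonal entries are known to be bounded. Passing directly from these entries to the quadratic form would cost a factor $n$ for a subset of size $n$, and thus $n!$ in total. The next lemma reduces the total cost to an exponential. Its potential is a log-determinant barrier, used in the spirit of the barrier method of Batson, Spielman and Srivastava [1].

For a positive definite $n\times n$ matrix $G$ put $A_z=G-\eta\operatorname{diag}(z_1^2,\dots,z_n^2)$ and
$$\Psi(G)=\max\Big\{\Big(\frac{\det A_z}{\det G}\Big)^2e^{2(z_1+\dots+z_n)}\ :\ z\in[0,1]^n,\ A_z\succeq0\Big\}.$$
For $n=0$ put $\Psi=1$. The feasible set is compact and contains $0$, and $A_z\preceq G$, so $1\le\Psi(G)\le e^{2n}$.

**Lemma 2.** *If $v\in\mathbb R^n$ is supported on $\{i:(G^{-1})_{ii}\le1/\eta\}$, then*
$$\Psi(G)\,\langle G^{-1}v,v\rangle\le\frac{30}{\eta}\sum_i\Psi(G_{-i})\,v_i^2 .$$

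*Proof.* Let $z$ be a maximizer and $A=A_z$. Since $\Psi(G)\ge1$, the matrix $A$ is positive definite, and all nearby points of the cube are feasible. The derivative in $z_i$ of the logarithm of the objective is
$$2-4\eta z_i(A^{-1})_{ii}.$$
It is positive at $z_i=0$, so all $z_i$ are positive. From $G\succeq\eta\operatorname{diag}(z_i^2)$ we get
$$\langle G^{-1}v,v\rangle\le\eta^{-1}\sum_iv_i^2/z_i^2. \tag{6}$$

Suppose $(G^{-1})_{ii}\le1/\eta$. We claim that $(A^{-1})_{ii}/(G^{-1})_{ii}\ge1/(2z_i)$. If $z_i<1$, the derivative vanishes, so $(A^{-1})_{ii}=1/(2\eta z_i)$ and the claim follows. If $z_i=1$, it follows from $A^{-1}\succeq G^{-1}$.

Deleting the coordinate $z_i$ gives a feasible point for $G_{-i}$. By Cramer's rule $\det A_{-i}=(A^{-1})_{ii}\det A$, and likewise for $G$. Therefore
$$\Psi(G_{-i})\ge\Psi(G)\Big(\frac{(A^{-1})_{ii}}{(G^{-1})_{ii}}\Big)^2e^{-2z_i}\ge\frac{\Psi(G)}{4e^2z_i^2}.$$
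Combine this with (6) and $4e^2<30$. ∎

We now define the corrections. Fix $u\in H$ and a subspace $V$ of dimension 0 or 1. For finite $S\subset\mathbb N$ and $i\in S$ let
$$W_S=V+\operatorname{span}\{X_j:j\in S\},\qquad y_{S,i}=X_i-P_{W_{S\setminus i}}X_i .$$
Call $i$ *free in $S$* if $\|y_{S,i}\|^2\ge\eta$. Set $w_\emptyset=u$ and, recursively for $S\neq\emptyset$,
$$w_S=-\sum_{i\text{ free in }S}\langle w_{S\setminus i},X_i\rangle\,\frac{y_{S,i}}{\|y_{S,i}\|^2}.$$
The vector $w_S$ depends only on $(X_j)_{j\in S}$, and it lies in $W_S\cap V^\perp$ if $S\ne\emptyset$. For $i,j\in S$, the product $\langle y_{S,i},X_j\rangle$ equals $\|y_{S,i}\|^2$ if $i=j$ and vanishes otherwise. Hence for $i\notin S$
$$\langle w_S+w_{S\cup i},X_i\rangle=\langle w_S,X_i\rangle\,1\{d(X_i,W_S)^2<\eta\}. \tag{7}$$

**Lemma 3.** *Let $a=30\|C\|_\infty/\eta$ and $|S|=n$. Then $\mathbb E\|w_S\|^2\le n!\,a^n\|u\|^2$. If $V=\{0\}$, then $\mathbb E\|w_S\|^2=\langle Cu,u\rangle$ for $n=1$, and*
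$$\mathbb E\|w_S\|^2\le e^2\,n!\,a^{n-1}\langle Cu,u\rangle\qquad\text{for }n\ge2 .$$

*Proof.* Let $G_S$ be the Gramian of the vectors $P_{V^\perp}X_j$, $j\in S$. Put $\Psi_S=\Psi(G_S)$ if $G_S$ is nonsingular, and $\Psi_S=1$ otherwise. We claim that for $S\ne\emptyset$
$$\Psi_S\|w_S\|^2\le\frac{30}{\eta}\sum_{i\in S}\Psi_{S\setminus i}\,\langle w_{S\setminus i},X_i\rangle^2. \tag{8}$$

We may assume $w_S\ne0$. Then some free $i$ has $w_{S\setminus i}\ne0$. As $X_i\notin W_{S\setminus i}$, induction on $|S|$ shows that $G_S$ is nonsingular. Let $v_j=-\langle w_{S\setminus j},X_j\rangle$ for free $j$, and $v_j=0$ otherwise. The vector $w_S$ lies in the span of the $P_{V^\perp}X_j$ and has inner products $v_j$ with them. By (5),
$$\|w_S\|^2=\langle G_S^{-1}v,v\rangle,\qquad (G_S^{-1})_{jj}=\|y_{S,j}\|^{-2}\le1/\eta\quad\text{for free }j .$$
Lemma 2 now gives (8).

The number $c_n=\mathbb E\,\Psi_S\|w_S\|^2$ depends only on $n$. Since $X_i$ is independent of $(\Psi_{S\setminus i},w_{S\setminus i})$, inequality (8) gives $c_n\le na\,c_{n-1}$. Also $c_0=\|u\|^2$. If $V=\{0\}$, then $w_{\{i\}}=-\langle u,X_i\rangle X_i$, so $c_1\le e^2\langle Cu,u\rangle$. All claims follow because $\Psi_S\ge1$. ∎

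Fix parameters $\ell,\theta>0$ and put
$$\gamma_i=\theta\ell\,g(X_i),\qquad \zeta=L\ell a=7020\,\ell\|C\|_\infty/\epsilon^3,\qquad h=\Pr\{\mathrm{Poisson}(\ell)\ge m\}.$$
For finite $T\subset\mathbb N$ define
$$F_T(u,V)=\inf_{w\in u+V^\perp}\Big(\|w-u\|^2+\sum_{i\in T}\frac{\langle w,X_i\rangle^2}{\gamma_i}\Big).$$
To bound $F_T$ we use the $w_S$ as coefficients in a biased Fourier–Walsh expansion (see [9, Chapter 8]), which makes their contributions orthogonal.

**Lemma 4.** *Suppose that $\zeta\le1/7$ and $|T|\le m$. Then*

*(i) $h\,\mathbb EF_T(u,\{0\})\le(1+1/\theta)(1+9\zeta)\,\ell\langle Cu,u\rangle$;*

*(ii) $h\,\mathbb EF_T(u,[u])\le(\zeta+1/\theta)/(1-\zeta)$ if $\|u\|=1$.*

*Proof.* Let $V$ be the subspace in question and $k=\dim V$. The expectation $\mathbb EF_T(u,V)$ is a nondecreasing function $f(|T|)$ of the cardinality, so it suffices to bound $f(m)$.

Take $M\in\mathbb N$ and iid Bernoulli variables $\xi_1,\dots,\xi_M$ with mean $p=\ell/(M+\ell)$, independent of the $X_i$. Let $R=\{i:\xi_i=1\}$ and
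$$\chi_i=\frac{\xi_i-p}{1-p},\qquad\chi_S=\prod_{i\in S}\chi_i,\qquad w=\sum_{S\subseteq\{1,\dots,M\}}\chi_Sw_S .$$
Then $w\in u+V^\perp$. The $\chi_S$ are orthogonal, with $\mathbb E\chi_S^2=(\ell/M)^{|S|}$. Writing $B_n=\ell^n\,\mathbb E\|w_{\{1,\dots,n\}}\|^2/n!$ and using $\binom Mn\le M^n/n!$, we get
$$\mathbb E\|w-u\|^2\le\sum_{n\ge1}B_n .$$

If $\xi_i=1$ then $\chi_i=1$. Pairing $S$ with $S\cup i$ and using (7) therefore gives
$$\xi_i\langle w,X_i\rangle=\xi_i\sum_{S\not\ni i}\chi_S\langle w_S,X_i\rangle\,1\{d(X_i,W_S)^2<\eta\}.$$
The indicator vanishes if $|S|+k=0$. We square, average over the $\xi_j$, and bound $\langle w_S,X_i\rangle^2$ by $\|w_S\|^2$. Applying Lemma 1 to $X_i$, with the other sample points fixed, we obtain
$$\mathbb E\frac{\xi_i\langle w,X_i\rangle^2}{\gamma_i}\le\frac{p}{\theta\ell}\sum_{n\ge1-k}L^{n+k-1}B_n .$$
Sum over $i$ and use $Mp\le\ell$. Since $R$ is independent of the sample,
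$$\Pr\{|R|\ge m\}\,f(m)\le\mathbb EF_R(u,V)\le\sum_{n\ge1}B_n+\frac1\theta\sum_{n\ge1-k}L^{n+k-1}B_n . \tag{9}$$
The probability on the left tends to $h$ as $M\to\infty$.

In case (i), Lemma 3 bounds the right side of (9) by
$$(1+1/\theta)\sum_{n\ge1}L^{n-1}B_n\le(1+1/\theta)\,\ell\langle Cu,u\rangle\Big(1+\frac{e^2\zeta}{1-\zeta}\Big),$$
and $e^2/(1-\zeta)\le9$. In case (ii), Lemma 3 gives $B_n\le L^nB_n\le\zeta^n$, and we sum the two geometric series. ∎

**Lemma 5.** *Suppose that $\zeta\le1/7$ and $0<\beta<1$. There is an event $\mathcal E$ on which $X_1,\dots,X_m$ are linearly independent, such that for all $u\in H$*
$$\Pr\mathcal E^c\le\frac{m\ell\kappa}{\beta}\Big(\theta+\frac{1+\theta\zeta}{h(1-\zeta)}\Big),\qquad
\mathbb E\big[1_{\mathcal E}\|P_{[\mathbf X]}u\|^2\big]\le\frac{(1+1/\theta)(1+9\zeta)}{h(1-\beta)}\,\ell\langle Cu,u\rangle .$$

*Proof.* Let $T=\{1,\dots,m\}$, let $G$ be the Gramian of the sample, and put $\Gamma=\operatorname{diag}(\gamma_i)$ and $\tilde G=G+\Gamma$. The matrix $\tilde G$ is a.s. positive definite. For all $v\in\mathbb R^m$ and $y\in H$,
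$$\langle\tilde G^{-1}v,v\rangle\le\|y\|^2+\sum_i\frac{(v_i-\langle y,X_i\rangle)^2}{\gamma_i}. \tag{10}$$
To see this, put $\alpha=\tilde G^{-1}v$ and apply the Cauchy–Schwarz inequality to
$$\langle\alpha,v\rangle=\Big\langle y,\sum_i\alpha_iX_i\Big\rangle+\sum_i\alpha_i\big(v_i-\langle y,X_i\rangle\big),$$
noting that $\|\sum_i\alpha_iX_i\|^2+\sum_i\gamma_i\alpha_i^2=\langle\alpha,v\rangle$.

In (10) let $v$ be the $i$-th coordinate vector, and let $y$ range over $X_i+[X_i]^\perp$. Then $\langle y,X_i\rangle=1$ and $\|y\|^2=1+\|y-X_i\|^2$, so
$$(\tilde G^{-1})_{ii}\le1+F_{T\setminus i}(X_i,[X_i]).$$
The weight $\gamma_i$ depends only on $X_i$ and has mean $\theta\ell\kappa$. Applying Lemma 4(ii) conditionally on $X_i$ gives
$$\mathbb E\operatorname{tr}(\Gamma\tilde G^{-1})\le m\theta\ell\kappa\Big(1+\frac{\zeta+1/\theta}{h(1-\zeta)}\Big).$$
Let $\mathcal E$ be the event that all $\gamma_i$ are positive and $\operatorname{tr}(\Gamma\tilde G^{-1})\le\beta$. Markov's inequality gives the bound on $\Pr\mathcal E^c$.

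On $\mathcal E$ the positive matrix $\tilde G^{-1/2}\Gamma\tilde G^{-1/2}$ has trace at most $\beta$. Hence $\Gamma\preceq\beta\tilde G$ and $G\succeq(1-\beta)\tilde G$, so the sample is linearly independent. Now let $v_i=\langle u,X_i\rangle$. By (5), and by (10) with $y=u-w$ for arbitrary $w\in H$,
$$\|P_{[\mathbf X]}u\|^2=\langle G^{-1}v,v\rangle\le\frac{\langle\tilde G^{-1}v,v\rangle}{1-\beta}\le\frac{F_T(u,\{0\})}{1-\beta}$$
on $\mathcal E$. Lemma 4(i) completes the proof. ∎

*Proof (of Theorem 1).* First suppose that $\|X\|=1$ and $m\|C\|_\infty\le2\cdot10^{-5}\epsilon^3$. Use Lemma 5 with $\ell=m$, $\theta=1$ and $\beta=1/2$. Then $\zeta\le0.1404<1/7$. Also $h\ge1/2$, because a Poisson variable with integer mean has that mean as a median [2]. The two bounds are at most $\frac{22}{3}m^2\kappa$ and $\frac{128}{7}m\langle Cu,u\rangle$, which gives (2) and (3) with $r=1$.

For general $X$ let $q=\Pr\{\|X\|^2\ge r\}$. If $m=1$, take $\mathcal E=\{\|X_1\|^2\ge r\}$. If $m\ge2$ and $q\le1/2$, take $\mathcal E=\emptyset$.

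Otherwise let $Y$ have the law of $X/\|X\|$ conditioned on $\|X\|^2\ge r$. Its covariance is at most $C/(rq)$ and its collision probability is $\kappa/q^2$, so the first case applies to $Y$. Given that all $\|X_i\|^2\ge r$, the normalized sample is an iid sample of $Y$ with the same span. Let $\mathcal E$ be the event that all $\|X_i\|^2\ge r$ and that the normalized sample lies in the event obtained for $Y$. Then
$$\Pr\mathcal E^c\le m(1-q)+8m^2\kappa\,q^{m-2},\qquad
\mathbb E\big[1_{\mathcal E}\|P_{[\mathbf X]}u\|^2\big]\le20\,m\,q^{m-1}\langle Cu,u\rangle/r .$$
This proves (2) and (3). Markov's inequality applied to (3), at level $\delta/2$, gives (4). ∎

## 4 Application to linear regression

A learner observes the pairs $(X_i,\langle u,X_i\rangle)$ and returns $w\in H$, with expected square loss $\|C^{1/2}(w-u)\|^2$. As noted in [8], every unitarily equivariant algorithm returns $w\in[\mathbf X]$, and this includes the usual kernel methods. We follow the change of metric used there.

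*Proof (of Theorem 2).* Let $Z=C^{1/2}X$ and $v=C^{1/2}u$. The smallest loss over $w\in[\mathbf X]$ is $d(v,[\mathbf Z])^2$. The covariance of $Z$ is $C^2$ and $\|Z\|^2=\langle CX,X\rangle$, so Theorem 1 applies to $Z$. Finally $\langle C^2v,v\rangle\le\|C\|_\infty^2\|v\|^2$ and $\|v\|^2=\mathbb E\langle u,X\rangle^2$. ∎

If $\|X\|=1$ and $C=I/N$ on $\mathbb R^N$, we may take $r=1/N$. Whenever $m\le10^{-5}\epsilon^3N$ and $16m^2\kappa_{1,\epsilon}(X)\le\delta$, each nonzero target then has normalized loss at least $1-40m/(N\delta)$, with probability at least $1-\delta$. The corresponding range in [8] is $m<\sqrt{N\delta/32}$.

Large eigenvalues can be removed first. If $Q$ is a spectral projection of $C$, the loss is at least $\|QC^{1/2}(w-u)\|^2$. So Theorem 2, applied to $QX$ and $Qu$, also bounds the original loss from below.

## 5 The collision probability

**Estimates from moments.** For every $p>0$ and $\epsilon<1$, Markov's inequality gives
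$$\kappa_{r,\epsilon}\le\frac{\mathbb E|\langle X,X'\rangle|^p}{r^p(1-\epsilon^2)^{p/2}}. \tag{11}$$
Thus for unit vectors with $\|C\|_\infty=O(1/N)$ and $\mathbb E|\langle X,X'\rangle|^p=O(N^{-p/2})$, Theorem 1 applies up to $m$ of order $\min(N,N^{p/4})$. A fourth moment bound on the single scalar variable $\langle X,X'\rangle$ already gives the linear range.

Now suppose $\|X\|^2\le b$, and take $r=3b/4$, $\epsilon=1/3$ and $p=2$. Then $\kappa\le2\|C\|_\infty/b$ by (11), and $\Pr\{\|X\|^2<r\}\le4(1-\|C\|_1/b)$. So the right side of (2) is at most the left side of (1). For $m\ge112500$, condition (1) also implies $m\|C\|_\infty\le10^{-5}\epsilon^3r$, and Theorem 1 contains Maurer's theorem up to the constant in the conclusion.

For all $m$, a direct argument improves his constants. Scale so that $b=\|u\|=1$. Let $P_k$ project onto the span of $X_1,\dots,X_k$, let $d_k=\|X_k-P_{k-1}X_k\|\le1$, and put $D=\prod_{k\le m}d_k^2$. Gram–Schmidt orthogonalization gives
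$$1-D\le\sum_k\big(1-\|X_k\|^2+\|P_{k-1}X_k\|^2\big),\qquad D\|P_mu\|^2\le\sum_k\langle u-P_{k-1}u,X_k\rangle^2 .$$
Taking expectations in $1\{\|P_mu\|^2>t\}\le1-D+D\|P_mu\|^2/t$ yields
$$\Pr\{\|P_{[\mathbf X]}u\|^2>t\}\le m(1-\|C\|_1)+\tbinom m2\|C\|_\infty+m\|C\|_\infty/t .$$

**An ill conditioned example.** Let $X\in\mathbb R^N$ have a uniformly random support of size three, with entries $\pm1/\sqrt3$ of independent random signs. Then $C=I/N$. Different supports give $|\langle X,X'\rangle|\le2/3$, so $\kappa_{1,2/3}\le\binom N3^{-1}$. Theorem 1 applies with $m=\lfloor10^{-6}N\rfloor$ and $\Pr\mathcal E^c=O(1/N)$. However, $\mathbb E|\langle\sqrt NX,e_1\rangle|^p$ is of order $N^{p/2-1}$, which diverges for every $p>2$.

Moreover, the smallest eigenvalue of the Gramian tends to zero in probability. Fix $k$. Consider the event that each of the three coordinates of $X_i$ lies in $k$ further supports, these $3k$ supports being otherwise disjoint. Its probability has a positive limit, and the events for two different indices are asymptotically independent. By Chebyshev's inequality one of them occurs with probability tending to 1. Averaging each group of $k$ vectors with suitable signs, and adding the three averages, then approximates $X_i$ with squared error $2/k$.

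**Sharpness.** In the following examples $r=1$, $\epsilon\le1/2$, and $u,e_1,\dots,e_n$ are orthonormal. The index $J$ is uniform on $\{1,\dots,n\}$, and $Y$ is $N$-spherical in a subspace orthogonal to these vectors, with $N$ large. All random choices are independent.

*(a) The collision term.* Let $X=(\sqrt n\,e_J\pm u)/\sqrt{n+1}$ with a random sign. Its covariance is that of an $(n+1)$-spherical vector, and $\kappa\le1/n$. Two points with equal index and opposite signs have $u$ in their span, so
$$\Pr\{u\in[\mathbf X]\}\ge\tfrac12\big(1-e^{-m(m-1)/(2n)}\big).$$
An event satisfying (3) can contain at most $20m/n$ of this probability. Hence the order $m^2\kappa$ in (2) is necessary. The example also shows that no condition on the eigenvalues alone can pass the square root barrier.

*(b) The short vectors.* Let $X=tu$ with probability $\alpha$, and $X=Y$ otherwise. Then $u\in[\mathbf X]$ with probability $1-(1-\alpha)^m$, however small $t>0$ is. So the first term of (2) is necessary.

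*(c) The factor $1/\delta$.* Let $\delta\le1/2$ and let $t>0$ be small. Let $X=\sqrt t\,u+\sqrt{1-t}\,Y$ with probability $2\delta/m$, and $X=Y$ otherwise. Then $\kappa\to0$ as $N\to\infty$. With probability at least $1-e^{-2\delta}>\delta$ we have $\|P_{[\mathbf X]}u\|^2\ge t=m\langle Cu,u\rangle/(2\delta)$. So (4) is optimal up to its constant.

*(d) The power of $\epsilon$.* Let $m=2$ and $X=\sqrt{1-\epsilon^2}\,e_J+\epsilon Y$. As $N\to\infty$ we have $\kappa\to0$ and eventually $\|C\|_\infty\le1/n$. With probability $1/n$ the span contains $Y_1-Y_2$. Summing (3) over an orthonormal basis of the space of $Y$ would therefore give $1/n\le40\epsilon^2$. So the conclusion can fail when $m\|C\|_\infty$ is of order $\epsilon^2$, and the exponent 3 cannot be lowered below 2.

We close by showing that, when collisions are rare, the expected projection is $mC$ to first order.

**Theorem 3.** *For every $\tau\in(0,1)$ there is $K<\infty$ with the following property. If $\|X\|=1$ a.s., $m\ge K$ and $Km\|C\|_\infty\le\epsilon^3$, then*
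$$(1-\tau)\,mC\ \preceq\ \mathbb EP_{[\mathbf X]}\ \preceq\ (1+\tau)\,mC+Km^2\kappa\,I .$$

*Proof.* Choose $\beta\in(0,1/7]$ with $(1+\beta)^2(1+9\beta)(1-\beta)^{-2}\le1+\tau$. Apply Lemma 5 with $\ell=(1+\beta)m$ and $\theta=1/\beta$. If $K$ is large enough in terms of $\beta$, then $\zeta\le\beta$, and $h\ge1-\beta$ by Chebyshev's inequality. After increasing $K$ we also have $\Pr\mathcal E^c\le Km^2\kappa$. The upper bound follows on using $P_{[\mathbf X]}\preceq I$ outside $\mathcal E$.

For the lower bound let $y=\sum_i\langle u,X_i\rangle X_i\in[\mathbf X]$. Then $\|P_{[\mathbf X]}u\|^2\ge2\langle u,y\rangle-\|y\|^2$, and so
$$\mathbb E\|P_{[\mathbf X]}u\|^2\ge m\langle Cu,u\rangle-m(m-1)\|Cu\|^2\ge(1-m\|C\|_\infty)\,m\langle Cu,u\rangle .$$
It suffices that $K\ge1/\tau$. ∎
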